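\documentclass[10pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\e}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\setlist[enumerate]{label=(\roman*)}

\begin{document}
\title{On the Least Number of Impulses for Spacecraft Under Tight Path Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the least number of impulses needed to move a spacecraft inside a shell of half-width $\e\to0$ around a surface, when flight times and impulse magnitudes are free. For smooth autonomous forces that are affine in the velocity, an explicit path functional is shown to bound the rescaled count from below under a nonrecurrence condition, and to be attained under a regularity condition. For the Clohessy--Wiltshire system and a spherical shell centered at the target, the growth rate is determined for every pair of end points on the sphere. The count is either bounded or of exact order $\e^{-1/2}$, $\e^{-1/3}$, $\e^{-1/4}$, or $\e^{-1/5}$, and all five cases occur. The leading constant is identified for every pair with exponent $1/2$ or $1/5$, and for almost every pair with exponent $1/3$ or $1/4$. Two examples (planar circular formation keeping and constant-range maneuvers) give closed-form constants.
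\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} many proximity missions, a Chaser Spacecraft (CS) has to move around a Target Spacecraft (TS) while their distance stays within narrow limits. The lower limit prevents a collision, and the upper one keeps the TS within sensor range. Each firing may interrupt an observation and may fail. A basic design question is therefore how many impulses such a constraint demands.

Without path constraints, a fuel-optimal transfer of a linear model, such as the Clohessy--Wiltshire (CW) system \cite{cw}, needs no more impulses than the state dimension \cite{neu}. Switching bounds for finite thrust are given in \cite{inci}. Under path constraints, Taur et al. derived optimality conditions \cite{taur}, Deaconu et al. enforced the constraints in continuous time \cite{dea}, and Straight optimized circumnavigation inside a torus \cite{str}. Shakouri \cite{sha} posed the feasibility problem for a CS confined between two spheres, with the impulse positions and times as the unknowns. A grid search in that work shows that two impulses per revolution suffice in a planar ring of $\pm10\%$. These works design or test trajectories, but do not determine how the least count grows as the constraint is tightened.

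The closest counting results are square-root laws. They arise in polygonal approximation \cite{mv}, and in deadband control under a constant acceleration \cite{fli}. Related higher-order ideas are known elsewhere. In sliding modes of order $k$, the accuracy scales as the $k$th power of the switching interval \cite{lev}. Freedom of parametrization raises the order of curve interpolation \cite{bhs}. The asymptotic complexity of motion in a thin tube has been studied for nonholonomic systems \cite{jean,gz}.

In this paper, the feasibility problem of \cite{sha} is treated in the thin-shell limit, with the path, the timing, and the impulses all free. First, a counting law is proved for general dynamics and every order of contact with the surface, under nonrecurrence and regularity conditions (Theorem \ref{th1}). It combines Chebyshev's alternation argument with relaxed controls \cite{war}. These conditions fail on parts of the target-centered sphere in the CW system, and those parts are analyzed separately. The outcome, which is the primary contribution, is that exactly five growth rates occur (Theorem \ref{th2}). The leading constants are found as well, apart from a null set of end points in two of the classes (Theorem \ref{th3}). For example, a quarter turn from the along-track axis needs asymptotically $0.166\,\e^{-1/2}$ impulses if it ends on the radial axis, but $0.559\,\e^{-1/5}$ if it ends on the orbit normal.

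Section II gives the model, the definitions, and some facts about the CW system. Section III contains the main results, Section IV the examples and a discussion, and Section V the conclusions.

\section{Preliminaries}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive constants that are independent of $\e$ and may change between occurrences. The relation $A\asymp B$ means $cB\le A\le CB$, and $A\sim B$ means $A/B\to1$. Throughout, $\e$ is sufficiently small.

Let $P_k$ be the Chebyshev polynomial, $P_k(\cos u)=\cos ku$. It is increasing and convex on $[\cos(\pi/k),\infty)$. Its inverse
$$f_k:[-1,1]\to[\cos(\pi/k),1]$$
is thus concave, with $f_k(0)=\cos(\pi/2k)$. Put $\chi_k=0$ for even $k$, and $\chi_k=\sec(\pi/2k)-1<1$ for odd $k\ge3$.

\subsection{System Model and Essentials}
\begin{assumption}\label{a1}
Between impulses, the position $r\in\mathbb R^d$, $d\ge2$, obeys
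\begin{equation}\label{dyn}
\ddot r=F(r)+G(r)\dot r .
\end{equation}
The path constraint is $|g(r)|\le\e$. This shell is compact for small $\e$, the functions $F,G,g$ are smooth near it, and $\cM=\{g=0\}$ is connected with $\nabla g\ne0$ on $\cM$. The impulses and the times between them are unrestricted.
\end{assumption}

\begin{assumption}\label{a2}
In addition, $r=(x,y,z)$, $g=(\|r\|^2-1)/2$, and \eqref{dyn} is the CW system
\begin{equation}\label{cw}
\ddot x=3x+2\dot y,\qquad \ddot y=-2\dot x,\qquad \ddot z=-z .
\end{equation}
\end{assumption}

Here $x,y,z$ are radial, along-track, and normal. The mean motion and the nominal range are scaled to one.

A \emph{chain} is a continuous curve made of finitely many coasting arcs, i.e., solutions of \eqref{dyn}. It is \emph{admissible} if $|g|\le\e$ at all times. Let $N_\e(a,b)$ be the least number of arcs in an admissible chain from $a$ to $b$. Whatever the end velocities are, the least number of impulses differs from it by at most one.

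\begin{problem}
For distinct $a,b\in\cM$, find the behavior of $N_\e(a,b)$ as $\e\to0$.
\end{problem}

\begin{fact}\label{chord}
If $|g(p)|,|g(p')|<\e$, then
$$N_\e(p,p')\le C(1+\|p-p'\|\e^{-1/2}).$$
\end{fact}
\begin{IEEEproof}
Join both points to $\cM$ by normal segments, and connect the feet by an inscribed polygon with sides at most $c\sqrt\e$. Each segment lies in the open shell. It is the uniform limit of coasting arcs with the same ends as the flight time tends to zero.
\end{IEEEproof}

To include arbitrarily fast arcs, the velocity $v=\dot r$ is represented by the unit vector $(\xi,\eta)=(v,1)/\sqrt{1+\|v\|^2}$, and time is replaced by $\sigma$ with $dt=\eta\,d\sigma$. Then $dr/d\sigma=\xi$, and $d(\xi,\eta)/d\sigma$ is the tangential part of $(\eta^2F+\eta G\xi,0)$. This flow is smooth on the closed hemisphere $\eta\ge0$. A \emph{state} is a triple $s=(r,\xi,\eta)$. The states over the shell form a compact set.

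\subsection{Definitions}
Let $g_j(s)$ be the $j$th $\sigma$-derivative of $g$ along the flow. For $k\ge2$, define
\begin{gather}
\cZ_k=\{s: g=g_1=\dots=g_{k-1}=0\},\\
\rho_k=\operatorname{sgn}(g_k)\left(\frac{|g_k|}{2^{2k-1}k!}\right)^{1/k}.\label{rho}
\end{gather}
The part of $\cZ_k$ over $r$ is denoted by $\cZ_k(r)$.

\begin{definition}
A \emph{$k$-contact path} is a Lipschitz curve $\gamma:[0,T]\to\cM$, $T\ge0$, with a measurable family of probability measures $\nu_\sigma$ on $\cZ_k(\gamma(\sigma))$ such that $\gamma'=\int\xi\,d\nu_\sigma$ almost everywhere. Its cost is $J_k=\int_0^T\Phi_k(\nu_\sigma)\,d\sigma$, where
\begin{equation}\label{cost}
\Phi_k(\nu)=\int|\rho_k|\,d\nu+\chi_k\left|\int\rho_k\,d\nu\right| .
\end{equation}
\end{definition}

The $k$-contact paths of zero cost are exactly the $(k+1)$-contact paths. On $\cZ_k\cap\{\eta>0\}$ one has $g_k=\eta^kg^{(k)}$, where $g^{(k)}$ is the $k$th time derivative. So, if the speeds are bounded, paths and costs can equally be computed with $t,v,g^{(k)}$ in place of $\sigma,\xi,g_k$.

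\begin{definition}
A point $r\in\cM$ is \emph{$k$-regular} if zero is a regular value of $(g_1,\dots,g_{k-1})$ on the hemisphere over $r$, and also on its boundary $\eta=0$.
\end{definition}

By the implicit function theorem, the regular points form an open set. On this set $\cZ_k(r)$ is locally Lipschitz in the Hausdorff distance, and the states with $\eta>0$ are dense in $\cZ_k(r)$.

\subsection{Contact Analysis}
Let Assumption \ref{a2} hold, and put $w=v+(-y,x,0)$. Differentiation along \eqref{cw} gives
\begin{align}
\ddot g&=\|w\|^2+3x^2-\|r\|^2\label{g2}\\
&=\|v\|^2+2(x\dot y-y\dot x)+3x^2-z^2,\nonumber\\
g^{(3)}+4\dot g&=6x(2\dot x-y),\label{g3}\\
g^{(4)}+4\ddot g&=6\dot x(2\dot x-y)+18x(\dot y+2x),\label{g4}\\
g^{(5)}+4g^{(3)}&=6\ddot x(2\dot x-y)+36\dot x(\dot y+2x).\label{g5}
\end{align}
On $\cM$, write $r=(\sin\lambda,\cos\lambda\cos\phi,\cos\lambda\sin\phi)$, and put
$$B_3=1-3x^2,\qquad B_4=B_3-\tfrac14\cos^2\phi,$$
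with $B_4=B_3$ at $x=\pm1$. Four subsets of $\cM$ are needed:
\begin{gather*}
\cH=\{x=0\},\qquad \cC=\{z^2=3x^2\},\\
\cS=\cH\cup\cC,\qquad \cL=\{z^2\ge3x^2\}.
\end{gather*}
The set $\cH$ is the horizontal circle. The set $\cC$ consists of the two well-known circular relative orbits \cite{sab},
\begin{equation}\label{circ}
r(t)=\big(\tfrac12\sin t,\ \cos t,\ \pm\tfrac{\sqrt3}{2}\sin t\big).
\end{equation}
The maps $z\mapsto-z$ and $(x,y)\mapsto(-x,-y)$ preserve \eqref{cw}. The \emph{mirror} $y\mapsto-y$ preserves it when time is reversed. All three preserve the four sets.

\begin{fact}\label{geo}
Under Assumption \ref{a2}, the following hold.
\begin{enumerate}
\item Every point is 2-regular. The set $\cZ_3(r)$ is given by $w\perp r$ and $\|w\|^2=B_3$, so its speeds are at most 2. Points with $B_3>0$ are 3-regular.
\item Where $B_4\ge0$, $\cZ_4(r)$ contains the velocities $V_\pm$ given by
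\begin{equation}\label{V}
\dot\lambda=\frac{\cos\phi}{2},\quad
\dot\phi=\frac{\sin\lambda\sin\phi\pm\sqrt{B_4}}{\cos\lambda}.
\end{equation}
Off $\cH$, there are no other states in $\cZ_4$, and points with $B_4>0$ are 4-regular.
\item Off $\cL$, the function $-y/x$ has a positive derivative at every state of $\cZ_3$.
\item The set $\cZ_5(r)$ is empty off $\cS$. If $r\in\cH$ and $yz\ne0$, then $\cZ_6(r)$ is empty, and the states of $\cZ_5(r)$ have $\dot x=y/2$ or $\dot x=0$. In the latter case,
\begin{equation}\label{hor}
\dot\phi=\pm\sin\phi,\qquad g^{(5)}=12\dot\phi\sin\phi\cos\phi .
\end{equation}
\item On $\cL$, $B_3\ge B_4>0$. Let $k\in\{3,4\}$. Off $\cH$, the velocities of $\cZ_k$ have the form $V(r,\sqrt{B_k},\omega)$, where $V$ is smooth and $\omega$ ranges over a circle or over $\{\pm1\}$. Near a point with $B_k=0$ and $x>0$,
\begin{equation}\label{edge}
\dot B_k=-\psi_1y+\psi_2\sqrt{B_k}.
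\end{equation}
Here $\psi_1>0$ and $\psi_2$ are smooth in the same variables, and $\psi_2=0$ for $k=4$.
\end{enumerate}
\end{fact}
\begin{IEEEproof}
Tangent states with $\eta=0$ have $g_2=1$. Hence (i) follows from \eqref{g2} and $\dot g=r\cdot w$.

The tangential components of $w$ are $\dot\lambda-\cos\phi$ and $\dot\phi\cos\lambda-\sin\lambda\sin\phi$. Off $\cH$, \eqref{g3} adds the condition $\dot x=y/2$, which gives \eqref{V}. Regularity then amounts to the independence of $r$, $w$, and $(1,0,0)$. This proves (ii).

By \eqref{g2}, the derivative in (iii) is $(\|v\|^2+3x^2-z^2)/(2x^2)$.

Off $\cH$, a state of $\cZ_5$ has $2\dot x=y$ and $\dot y=-2x$. After a time shift, its orbit has $x=A\sin t$ and $y=2A\cos t$. Then \eqref{g3} gives $g\equiv0$, so $z^2-3x^2=1-4A^2$. Each of $x,z$ vanishes at some time, so this constant is zero. The rest of (iv) follows from \eqref{g4} and \eqref{g5} at $x=0$. The states with $\dot x=y/2$ there have $g^{(5)}=18y\dot y\ne0$.

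On $\cL$ one has $x^2\le1/4$, with equality only if $y=0$, so $B_4>0$. Finally, $\dot B_3=-6x(y+w_{(1)})$, where $w_{(1)}$ is the first entry of $w$, and
$$\dot B_4=-\cos\phi\,\big(3\sin\lambda\cos\lambda-\tfrac12\dot\phi\sin\phi\big).$$
At $B_4=0$ the bracket is $\tan\lambda\,(3\cos^2\lambda-\frac12\sin^2\phi)$. It is positive for $x>0$, because $\cos^2\lambda\ge2/3$.
\end{IEEEproof}

\section{Main Results}
\subsection{The Counting Law}
The following form of Chebyshev's classical argument keeps track of the end values.

\begin{lemma}[Chebyshev]\label{cheb}
Let $k\ge1$, and let $e$ be $C^k$ on an interval of length $\ell>0$, with $|e|\le1$, initial value $e_-$, and final value $e_+$. Suppose that $\varsigma e^{(k)}\ge2^{2k-1}k!\,\rho^k$, where $\rho>0$ and $\varsigma=\pm1$. Then
$$2\rho\ell\le f_k(\varsigma e_+)+f_k((-1)^k\varsigma e_-).$$
\end{lemma}
\begin{IEEEproof}
Take $\varsigma=1$ and multiply the variable by $2\rho$, so that $e^{(k)}\ge P_k^{(k)}$. If the claim fails, the interval can be translated to $[u_k,u_0]$ with $u_0>f_k(e_+)$ and $u_k<-f_k((-1)^ke_-)$. Let $u_j=\cos(j\pi/k)$ for $0<j<k$. Then $(-1)^j(e-P_k)(u_j)\le0$, strictly for $j=0,k$. The $k$th divided difference of $e-P_k$ is therefore negative, a contradiction.
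\end{IEEEproof}

\begin{theorem}\label{th1}
Suppose Assumption \ref{a1} holds and $k\ge2$.
\begin{enumerate}
\item Let $\Omega\subset\cM$ be compact. Assume nonrecurrence: some $C^1$ function $\theta(r)$ satisfies $\nabla\theta\cdot\xi>0$ at all states of $\cZ_{k+1}$ over $\Omega$. Along a sequence $\e\to0$, consider admissible chains with $n_\e$ arcs that eventually lie in every neighborhood of $\Omega$. If $\e^{1/k}n_\e\to L<\infty$, then a subsequence converges uniformly to a $k$-contact path in $\Omega$ with $J_k\le L$.
\item Let $\gamma$ be a $k$-contact path through $k$-regular points, and let $\alpha>0$. For all small $\e$, some admissible chain with ends on $\cM$ stays within $\alpha$ of $\gamma$, after reparametrization, and has at most $(J_k+\alpha)\e^{-1/k}$ arcs.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Durations are measured in $\sigma$.

(i) Fix $\delta>0$. Suppose an arc contains a state with $|g_j|\ge\delta$, where $1\le j\le k$. Since $g_{j+1}$ is bounded, $|g_j|\ge\delta/2$ within a time $c\delta$ of that state. By Lemma \ref{cheb}, the whole arc then lasts $O(\e^{1/j})$. The arcs of this kind with $j<k$ have total duration $O(n_\e\e^{1/(k-1)})=o(1)$. Thus
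\begin{equation}\label{conc}
\begin{gathered}
\text{the time outside any neighborhood}\\
\text{of $\cZ_k$ tends to zero.}
\end{gathered}
\end{equation}
This conclusion does not use $\Omega$ or $\theta$.

Call an arc \emph{active} if $|g_k|\ge\delta$ somewhere on it. On an active arc, $\rho_k$ has a fixed sign $\varsigma$ and is constant up to a factor $1+o(1)$. Let $\beta=\pm\chi_k$ and $e=g/\e$. By Lemma \ref{cheb}, the integral of $|\rho_k|+\beta\rho_k$ over the arc, or a subarc, is at most $\frac12(1+o(1))\e^{1/k}$ times
$$(1+\beta\varsigma)\big[f_k(\varsigma e_+)+f_k((-1)^k\varsigma e_-)\big].$$
Group these terms by junctions, where $e$ is continuous. Each junction contributes at most 2. This is clear for even $k$, or if only one adjacent arc is active. For odd $k$, two opposite signs give $2f_k(\varsigma e)\le2$. Two equal signs give at most
$$(1+\chi_k)[f_k(e)+f_k(-e)]\le2(1+\chi_k)f_k(0)=2 .$$
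Hence, on any interval $I$ that meets $n_I$ arcs,
\begin{multline}\label{key}
\int_I|\rho_k|\,d\sigma+\chi_k\left|\int_I\rho_k\,d\sigma\right|\\
\le(1+o(1))\e^{1/k}(n_I+1)+C\delta^{1/k}|I| .
\end{multline}

By compactness, $\nabla\theta\cdot\xi+C|\rho_k|\ge c$ near the part of $\cZ_k$ over $\Omega$, for suitable constants. Integrating, and using \eqref{conc} and \eqref{key} with small $\delta$, shows that the total durations are bounded.

Along a subsequence, the durations converge and the chains converge uniformly to a curve $\gamma$. Their occupation measures in $(\sigma,s)$ converge weakly to some $d\sigma\,d\nu_\sigma$. By \eqref{conc}, this is a $k$-contact path. Sum \eqref{key} over a fixed finite partition, and let $\e\to0$ and then $\delta\to0$. Refining the partition gives $J_k\le L$.

(ii) A local step is constructed first. Fix a regular point $p_0$ and a probability measure $\mu$ on $\cZ_k(p_0)$. With errors at most $\alpha$ in $\int\xi\,d\mu$ and $\Phi_k(\mu)$, replace $\mu$ by finitely many states $s_i$ with $\eta>0$ and weights $\mu_i$. Put $\e'=(1-\alpha)\e$, and call $g/\e'$ the \emph{level}.

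If $\rho=\rho_k(s_i)\ne0$, the \emph{template} of $s_i$ is
$$\operatorname{sgn}(\rho)P_k(u),\qquad u=2|\rho|\sigma/(\e')^{1/k}.$$
It is \emph{full} when taken on $|u|\le1$. For odd $k$ it is \emph{short} when taken on $|u|\le\cos(\pi/2k)$, so that both end values are zero. If $\rho=0$, the template is the zero function, with duration $\e^{1/k}/\alpha$. In each case its $k$th derivative is $g_k(s_i)/\e'$.

Suppose the position is near $p_0$ and the level is within $\alpha/4$ of the initial value of a template. Add to the template the affine function that removes this discrepancy and vanishes at the final instant. The first $k-1$ derivatives of the result, multiplied by $\e'$, are $o(1)$. By regularity, an impulse can produce a state near $s_i$ with these initial values of $g_1,\dots,g_{k-1}$. If the neighborhood of $p_0$ is small, Taylor's formula keeps the level within $\alpha/4$ of the corrected template. The arc is then admissible, and it ends within $\alpha/4$ of the nominal final value. So the errors do not accumulate.

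Now spend a time $\mu_i\delta+o(1)$ with each $s_i$, where $\delta$ is small. For even $k$, repeat full templates. For odd $k$, alternate full templates of opposite signs while both signs remain, and then repeat short ones. Zero templates are simply repeated. Within each run, consecutive end values match. The level changes between runs, and the return to $\cM$, take $O(1)$ arcs by Fact \ref{chord}. The step has at most
$$(\Phi_k(\mu)+C\alpha)\,\delta\,\e^{-1/k}$$
arcs and diameter $O(\delta)$. Its displacement is within $C\alpha\delta$ of $\delta\int\xi\,d\mu$. The pairs $(p_0,\mu)$ over a compact regular neighborhood of $\gamma$ form a weakly compact set. Hence the thresholds for $\delta$, and then for $\e$, can be chosen uniformly.

Finally, divide $[0,T]$ into intervals of length $\delta$. Suppose the chain has reached $p_i\in\cM$, at distance $E_i$ from $\gamma(i\delta)$. Move the measures $\nu_\sigma$ of the next interval to $\cZ_k(p_i)$, which displaces states by $O(E_i+\delta)$. Apply the local step to their average. Then
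$$E_{i+1}\le(1+C\delta)E_i+C\delta(\alpha+\delta),$$
so $E_i=O(\alpha+\delta)$. Since $\Phi_k$ is convex and $\rho_k$ is uniformly continuous, the rescaled count exceeds $J_k$ by an amount that vanishes with $\alpha$ and $\delta$. Renaming $\alpha$ completes the proof.
\end{IEEEproof}

\begin{remark}
The second term of \eqref{cost} has a simple meaning. For odd $k$, the longest arc crosses the shell from one wall to the other. It can be repeated without loss only if an arc of the opposite sign brings the CS back.
\end{remark}

\begin{remark}
Nonrecurrence is automatic if $\cZ_{k+1}$ is empty over $\Omega$, but it cannot be omitted. For $\ddot r=-gr$ with $g=(\|r\|^2-1)/2$, one slow circular orbit goes around the shell. Yet every 2-contact path costs at least a quarter of its length.
\end{remark}

\subsection{Impulse Design in a Spherical Shell}
Assumption \ref{a2} holds in the rest of Section III. Contact paths with $k\ge3$ are parametrized by $t$.

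\begin{lemma}\label{lh}
For $p,p'\in\cH$,
$$N_\e(p,p')\le C(1+\|p-p'\|^{2/5}\e^{-1/5}).$$
Consequently, $N_\e\le C\e^{-1/5}$ between any two points of $\cS$.
\end{lemma}
\begin{IEEEproof}
Consider the points of $\cH$ at the angles $\phi\mp\delta$, where $q=\sin\phi>0$ and $0<|\delta|\le cq$. For small $h$, they are joined on $[-h,h]$ by the coasting arc
\begin{align*}
x&=A(\cos t-\cos h),\\
y&=\cos\phi\cos\delta+A(\tfrac32t\cos h-2\sin t),\\
z&=q\cos\delta\,\frac{\cos t}{\cos h}+\cos\phi\sin\delta\,\frac{\sin t}{\sin h}.
\end{align*}
Here $A=q\sin\delta/m$, with $m=2\sin h-\frac32h\cos h\sim h/2$. Substitution gives
$$\frac{2g(r(0))}{\cos^2\delta}=q^2\tan^2h-\Big(1-\frac{q^2(1-\cos h)^2}{m^2}\Big)\tan^2\delta .$$
This is negative as $h\to0$ and positive at $h=2|\delta|/q$. Choose a zero. Then $h\asymp|\delta|/q$ and $A=O(q^2)$, so \eqref{g3} gives $|g^{(3)}+4\dot g|\le Cq^2h^2$.

Since $g$ has three zeros, Rolle's theorem gives $\max|\dot g|\le4h^2\max|g^{(3)}|$. It follows that $|g^{(3)}|\le Cq^2h^2$ and
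$$|g|\le Cq^2h^5\le C|\delta|^5/q^3 .$$
Thus, where $|\sin\phi|\ge\sqrt\e$, steps of size up to $c\e^{1/5}|\sin\phi|^{3/5}$ are admissible. The remaining parts take $O(1)$ arcs by Fact \ref{chord}. Integrating $|\sin\phi|^{-3/5}$ proves the first claim. The second follows because the orbits \eqref{circ} meet $\cH$.
\end{IEEEproof}

\begin{lemma}\label{li}
Let $\gamma$ go from $p$ to $p'$ in time $T$.
\begin{enumerate}
\item If $\gamma$ is a 3-contact path, then $N_\e(p,p')\le C(1+T\e^{-1/3})$.
\item Let $\gamma$ be $C^3$ with $(\gamma,\dot\gamma)\in\cZ_4$, and let $u$ be its residual in \eqref{cw}. If $\|u\|+\|\dot u\|\le K\le1/\e$, then
$$N_\e(p,p')\le C\big(1+T+T(K/\e)^{1/4}\big).$$
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Sample $\gamma$ at time steps at most $h=c\e^{1/3}$, and skip steps of zero displacement. The expression \eqref{g2} is convex in $v$, so it is nonpositive at $(\gamma,\dot\gamma)$. It is therefore at most $Ch$ at the initial point and mean velocity of a step. If it is negative there, shorten the flight time, keeping the ends, until it vanishes. The mean velocity stays bounded. The coasting arc with these ends and this flight time has $|\ddot g|\le Ch$. Since $g$ vanishes at both ends, $|g|\le Ch^3$.

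(ii) Use steps $h\le c\min\{1,(\e/K)^{1/4}\}$, so that $Kh^2\le1$. Let $r$ be the coasting arc with the same end positions and times, and put $\Delta=\gamma-r$. The linear equation for $\Delta$ gives $\Delta=O(Kh^2)$, $\dot\Delta=O(Kh)$, and $\ddot\Delta,\Delta^{(3)}=O(K)$. Hence $\dot\Delta=O(Kh^2)$ at the midpoint, and so $\ddot g=O(Kh^2)$ there. By \eqref{g3}, $g^{(3)}$ is affine in $v$, so it is $O(Kh)$ on the whole arc. Thus $\ddot g=O(Kh^2)$ throughout, and $|g|\le CKh^4$.
\end{IEEEproof}

The next lemma describes how the CS leaves $\cS$. Its mirror image describes how the CS arrives. Define the open set
$$\cG_\delta=\{\operatorname{dist}(r,\cC)<\delta\}\cup\{|x|<\delta,\ xy>0\}\subset\cM .$$

\begin{lemma}\label{lg}
There are an open set $\cU$ with $\cL\subset\cU\subset\{B_4>0\}$, and a function $\kappa(\delta)\to0$ as $\delta\to0$, such that the following hold for small $\delta$.
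\begin{enumerate}
\item Each $p\in\cU$ is reached from $\cH$ by an integral arc of $V_+$ or $V_-$. Moreover, $N_\e(p_0,p)\le C\e^{-1/4}$ for all $p_0\in\cS$.
\item If $p\in\cG_\delta$, this arc has $J_4\le\kappa(\delta)$, and
$$N_\e(p_0,p)\le\kappa(\delta)\e^{-1/4}+C\e^{-1/5}.$$
\item A 4-contact path in $\cM\setminus\cS$ meets $\cG_\delta$ if it starts within $\delta/2$ of $\cS$ and ends farther than $2\delta$ from $\cS$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The fields $V_\pm$ are smooth near $\cL$. The circles \eqref{circ} are periodic orbits of $V_+$ and $V_-$, respectively, and they cross $\cH$ transversally. From a point within $O(\delta)$ of a circle, the corresponding backward orbit therefore reaches $\cH$ in bounded time. Along it, $u$, $\dot u$, and $g^{(4)}$ are $O(\delta)$, since they vanish on the circle.

For the rest of $\cL$, assume by symmetry that $x>0$ and $z>\sqrt3x$. There $V_+$ has $\dot\phi\ge c$. A backward orbit cannot meet the invariant circle, so it reaches $\cH$ in bounded time. If also $y>0$, then $\cos\phi\ge c\tau$ after a backward time $\tau$. So, for $x<\delta$, the time to reach $\cH$ is $O(\sqrt\delta)$.

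Points off $\cL$ with $|x|<\delta$ are within $O(\delta)$ of $\cC$. Take for $\cU$ the union of $\cL$ and a small neighborhood of $\cC$. Lemmas \ref{lh} and \ref{li}(ii) now give (i) and (ii).

In (iii), either the initial point is within $\delta/2$ of $\cC$, or $|x|$ grows from at most $\delta/2$ to more than $\delta$. In the second case, $\dot x=y/2$ forces $xy>0$ at some time when $|x|<\delta$.
\end{IEEEproof}

\subsection{The Five Growth Rates}
\begin{definition}
For $k\in\{2,3,4\}$, a \emph{$k$-route} from $a$ to $b$ is either one $k$-contact path from $a$ to $b$, or two such paths, from $a$ to $\cS$ and from $\cS$ to $b$. Let $D_k(a,b)$ be the infimum of the total cost, with $\inf\varnothing=\infty$.

For $a,b\in\cS$, let $D_5(a,b)$ be their distance along $\cS$, where $\cC$ has zero length and $\cH$ has the line element
\begin{equation}\label{ds}
\frac{|\cos\phi|^{1/5}\,|\sin\phi|^{-3/5}}{2\cdot160^{1/5}\cos(\pi/10)}\,|d\phi| .
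\end{equation}
For other pairs, $D_5=\infty$. The \emph{order} of $(a,b)$ is the largest $k\in\{2,3,4,5\}$ with $D_k(a,b)<\infty$.
\end{definition}

The order is well defined, because the states with $\eta=0$ make $D_2$ finite. It is decided by reachability on the sphere with the explicit velocities of Fact \ref{geo}.

\begin{proposition}\label{low}
Let $a\ne b$ have order $k$, and suppose they are not both in $\cC$. Then $L=\liminf_{\e\to0}\e^{1/k}N_\e(a,b)$ is positive, and $L\ge D_k(a,b)$.
\end{proposition}
\begin{IEEEproof}
Assume $L<\infty$, and take chains that attain it. Let $\mathcal A=\cL$ for $k=2,3$, and $\mathcal A=\cS$ for $k=4$. Choose $\delta$ so small that each of $a,b$ lies either in $\mathcal A$ or farther than $2\delta$ from it. By Fact \ref{geo}(iii) and (iv), nonrecurrence holds on
$$\Omega=\{r\in\cM:\operatorname{dist}(r,\mathcal A)\ge\delta/2\}.$$

If a subsequence avoids the $\delta/2$-neighborhood of $\mathcal A$, Theorem \ref{th1}(i) gives a route of cost at most $L$. Otherwise, apply it to the parts before the first visit and after the last visit. This gives two paths, possibly trivial, of total cost at most $L$.

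For $k=2,3$, Lemma \ref{lg}(i) and its mirror image complete these paths to a route at no cost. If $L=0$, the route is a $(k+1)$-route, contrary to the definition of $k$.

For $k=4$, cut and complete the nontrivial paths by Lemma \ref{lg}(ii) and (iii). This gives $D_4\le L+2\kappa(\delta)$, and $\delta$ is arbitrary. At least one of $a,b$ is off $\cS$, so some limit path in $\Omega$ is nontrivial. Its cost is positive by Fact \ref{geo}(iv).

Now let $k=5$. By \eqref{conc} and Fact \ref{geo}(iv), the chains lie in shrinking neighborhoods of $\cS$. Remove from $\cH$ small open neighborhoods of $a$, $b$, and the four points with $yz=0$. Finitely many closed arcs remain. Along a subsequence, the chains cross, in disjoint time intervals, all of these arcs that lie on one fixed path from $a$ to $b$ in $\cS$.

The set $\cZ_6$ is empty over these arcs, so Theorem \ref{th1}(i) applies to each crossing. The limit stays in $\cH$, and hence $\dot x$ has mean zero. Its only possible values are $0$ and $y/2\ne0$, so only the states \eqref{hor} occur. Their values of $\rho_5$ are opposite, and $\Phi_5(\nu)\ge(1+\chi_5)|\int\rho_5\,d\nu|$. By \eqref{rho} and \eqref{hor}, the right side is the rate \eqref{ds} along the path. Shrinking the removed neighborhoods gives $L\ge D_5>0$.
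\end{IEEEproof}

\begin{theorem}\label{th2}
Suppose Assumption \ref{a2} holds, and let $a,b\in\cM$ be distinct. If both lie in $\cC$, then $N_\e(a,b)\le2$. For every other pair,
$$N_\e(a,b)\asymp\e^{-1/k},$$
where $k\in\{2,3,4,5\}$ is the order of the pair. The constants may depend on the pair.
\end{theorem}
\begin{IEEEproof}
The first claim holds because the periodic orbits \eqref{circ} intersect. Proposition \ref{low} gives the lower bounds. The upper bounds for $k=2,3,5$ follow from Fact \ref{chord} and Lemmas \ref{lh} and \ref{li}(i).

Let $k=4$. If a route meets $\cL$, Lemma \ref{lg}(i) and its mirror image replace everything from slightly before the first visit to slightly after the last. So it remains to follow a 4-contact path off $\cL$, say with $x>0$. By Fact \ref{geo}(iii), such a path meets $y=0$ at most once.

The path is first replaced by finitely many integral arcs of $V_\pm$. Near each of its points, take coordinates $(\zeta_1,\zeta_2)$ such that $\zeta_1$ increases along both fields. Where $B_4=0$, take $\zeta_2=B_4$. This is possible because $dB_4\ne0$ and $V_+=V_-\ne0$ there. A short piece of the path is then a graph, whose slope lies between the two slopes of $V_\pm$.

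From the initial point of the piece, take the maximal forward solution for the larger slope. From its final point, take the maximal backward solution for the smaller slope. For a scalar equation with continuous right side, a subsolution lies below the maximal solution with the same initial value \cite[Ch.~III]{har}. Both solutions thus lie on or above the graph, and they stay in $\{B_4\ge0\}$. They meet by the intermediate value theorem. By \eqref{V}, the field with the larger slope can change only at $y=0$. Compactness now gives the required finite concatenation.

Away from $B_4=0$, Lemma \ref{li}(ii) applies to each integral arc with bounded $K$. Let $\tau$ be the time distance from an instant with $B_4=0$, and put $R=\sqrt{B_4}$. By \eqref{edge}, $R\asymp\tau^{1/2}$ if $y\ne0$ at that instant. Otherwise, $|y|\asymp\tau$ and $R\asymp\tau$. In particular, such instants are isolated. Differentiating $\dot R=-\psi_1y/(2R)$ gives $\|u\|+\|\dot u\|\le C\tau^{-3/2}$ in both cases.

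The time range $[\tau,2\tau]$ with $\tau\ge\sqrt\e$ therefore takes $O(1+\tau^{5/8}\e^{-1/4})$ arcs. The dyadic sum is $O(\e^{-1/4})$. The remaining piece takes $O(1)$ arcs by Fact \ref{chord}.
\end{IEEEproof}

\begin{theorem}\label{th3}
Suppose Assumption \ref{a2} holds. Let $a\ne b$ have order $k$, and suppose they are not both in $\cC$. Then
$$\lim_{\e\to0}\e^{1/k}N_\e(a,b)=D_k(a,b)\in(0,\infty).$$
This holds for every such pair if $k\in\{2,5\}$, and outside a null subset of $\cM\times\cM$ if $k\in\{3,4\}$.
\end{theorem}
\begin{IEEEproof}
By Proposition \ref{low}, only the upper limit has to be bounded.

\emph{Order 2.} All points are regular. Apply Theorem \ref{th1}(ii) to a nearly optimal route. Join its two parts, if there are two, by Lemma \ref{lg}(i). Close the arbitrarily small end gaps by Fact \ref{chord}.

\emph{Orders 3 and 4, approximate ends.} Let $a',b'\notin\cS$ be regular, with $D_k(a',b')<\infty$. The claim is that, for each $\alpha>0$ and small $\e$, some admissible chain has ends on $\cM$ within $\alpha$ of $a',b'$ and at most $(D_k(a',b')+\alpha)\e^{-1/k}$ arcs.

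Take a nearly optimal route. If it meets $\cS$, shorten it to two paths in $\cM\setminus\cS$. The second can be made to start in $\cU$ for $k=3$, and in $\cG_\delta$ for $k=4$ by Lemma \ref{lg}(iii). The first ends in the mirror image of that set. These sets are open, and Lemma \ref{lg} joins their points at an arbitrarily small rescaled cost. By Theorem \ref{th1}(ii), it suffices to approximate each remaining path, in its ends and its cost, by a path through regular points.

The ends of such a path are regular. By \eqref{edge}, it can meet $B_k=0$ at an interior time only where $y=0$. Since it avoids $\cS$, Fact \ref{geo}(iii) shows that this happens at most once. Assume $x>0$ there. Locally, $(y,B_k)$ are coordinates, and $\tau=-y$ can serve as the independent variable. Keep the distribution of $\omega$ as a fixed function of $\tau$. Then $R=\sqrt{B_k}$ satisfies
$$\frac{dR}{d\tau}=\frac{\tau\Psi_1(\tau,R)}{R}+\Psi_2(\tau,R),\qquad\tau\ne0 .$$
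Here $\Psi_1\ge c$, and both coefficients are bounded and uniformly Lipschitz in $R$.

Let $\tilde R$ be the solution with a small positive value at $\tau=0$. By uniqueness away from $\tau=0$, it stays above $R$. The quotient $\Psi_1/R$ is decreasing for small $R$. Gronwall's inequality, applied in both directions from $\tau=0$, thus gives $0<\tilde R-R\le C\tilde R(0)$. Continue the new path outside this neighborhood with the original distributions of $\omega$. The equations there are Lipschitz. The new path is regular, and its ends and cost converge to the original ones as $\tilde R(0)\to0$. This proves the claim.

\emph{Orders 3 and 4, exact ends.} Apart from a null set, a pair with $D_k<\infty$ has both points off $\cS$, with $y\ne0$ and $B_k>0$. Near such a point, Fact \ref{geo} provides two independent smooth fields in $\cZ_k$. Apply the inverse function theorem to the composition of their flows. In local coordinates, this yields an open convex cone $\mathcal K$ such that any nearby $p'\in p+\mathcal K$ is reached from $p$ in time $O(\|p'-p\|)$. By Lemma \ref{li}, this takes at most $C(1+\|p'-p\|\e^{-1/k})$ arcs.

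Let $a'\in a+\mathcal K_a$ and $b'\in b-\mathcal K_b$ be close to $a$ and $b$. Put $\ell=\|a'-a\|+\|b'-b\|$. Concatenation and the preceding claim give
\begin{align}
D_k(a,b)&\le D_k(a',b')+C\ell,\label{m1}\\
\limsup_{\e\to0}\e^{1/k}N_\e(a,b)&\le D_k(a',b')+C\ell.\label{m2}
\end{align}
By \eqref{m1}, the sum of $D_k$ and a suitable linear function is locally monotone along an open cone in $\mathbb R^4$. The boundaries of its sublevel sets therefore lie in Lipschitz graphs, which are null. Outside the union of these boundaries over rational levels, $D_k$ is continuous. At such a pair, let $\ell\to0$ in \eqref{m2}.

\emph{Order 5.} The points of $\cH$ are not 5-regular, so the local step of Theorem \ref{th1} must be modified. Consider a short arc of $\cH$ with $yz\ne0$, and a state \eqref{hor} over it that points in the desired direction. Work with $t$, and put $h=\e^{1/5}$. At this state, the velocity gradients of $\dot g,\ddot g,g^{(4)}$ are
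$$r,\qquad 2w,\qquad(-6y,0,0)-8w,$$
which are independent. So, at a position with $x=O(h^2)$ in the shell, these three derivatives can be given any values of sizes $O(h^4)$, $O(h^3)$, and $O(h)$. The resulting state has $\dot x=O(h)$. By \eqref{g3}, for a time $O(h)$,
\begin{equation}\label{lock}
g^{(3)}=-6xy+O(h^3).
\end{equation}

Thus the position fixes both $g$ and, to leading order, $g^{(3)}$. The short template is compatible with this. It vanishes at both ends, and its third derivatives there agree, because $P_5$ is odd.

Start at a point of $\cM$ where $-6xy$ equals $\e'$ times this third derivative. Such a point is $O(h^2)$ from $\cH$, and it is reached with $O(\e^{-1/10})$ arcs by Fact \ref{chord}. On each arc, replace the affine correction by a polynomial of degree at most four, linear in the two discrepancies. It absorbs the initial discrepancies in $g$ and $-6xy$, and its value and third derivative vanish at the final instant.

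By Taylor's formula and \eqref{lock}, the next discrepancies are at most $C(\delta+h)h^5$ and $C(\delta+h)h^2$. Here $\delta$ is the oscillation of $g^{(5)}$ over the states used, which is small if the arc of $\cH$ is short. So the construction repeats, with $x=O(h^2)$. Each coasting arc advances $\phi$ by
$$(1+O(\alpha))\,|\sin\phi|\cos(\pi/10)\,\e^{1/5}/|\rho_5|,$$
which gives the line element \eqref{ds}.

Stop within $O(h)$ of the desired end, return to $\cH$ by Fact \ref{chord}, and finish by Lemma \ref{lh}. This adds $o(\e^{-1/5})$ arcs. Finitely many short arcs cover the horizontal part of a shortest path in $\cS$, except for small neighborhoods of the points with $yz=0$. By Lemma \ref{lh}, these have an arbitrarily small rescaled cost. The parts in $\cC$ take $O(1)$ arcs.
\end{IEEEproof}

\section{Examples}
\subsection{Approximate Circular Formation Keeping}
Restrict \eqref{cw} to $z=0$, and consider closed admissible chains that wind once around the TS. Let $v$ now be the signed tangential speed, positive when clockwise in the $x$-$y$ plane. By \eqref{g2}, $\ddot g=v^2-2v+3x^2$, so the cost per unit angle is
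$$\tfrac14\left|1-2/v+3x^2/v^2\right|^{1/2}.$$
For $v>0$, its minimum is zero where $3x^2\le1$. Elsewhere it is $\frac14\sqrt{1-1/(3x^2)}$, attained at $v=3x^2$. For $v<0$, the infimum is $1/4$, attained at infinite speed.

Theorem \ref{th1}(i) applies to the crossings of the two arcs $|x|\ge\delta$, with $\theta=-y/x$. Theorem \ref{th1}(ii) and Fact \ref{chord} give matching closed chains. Since
\begin{equation}\label{int}
\int_{\arcsin(1/\sqrt3)}^{\pi/2}\sqrt{1-\frac1{3\sin^2\lambda}}\,d\lambda=\frac\pi2\Big(1-\frac1{\sqrt3}\Big),
\end{equation}
the least numbers of impulses per revolution satisfy
$$N^{\rm cw}_\e\sim\frac\pi2\Big(1-\frac1{\sqrt3}\Big)\e^{-1/2},\qquad
N^{\rm ccw}_\e\sim\frac\pi2\,\e^{-1/2}.$$
The ring of \cite{sha}, with radii $0.9$ and $1.1$ km, corresponds to $\e\simeq0.099$. The first formula then gives $2.1$. Although it is only asymptotic, this agrees with the two impulses found there.

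\subsection{Constant-Range Maneuver}
Let the CS start from the along-track point $a=(0,1,0)$. Table \ref{tab} shows that all five rates occur.

\begin{table}[ht]
\caption{Growth of $N_\e(a,b)$ for $a=(0,1,0)$ and $b\ne a$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
Location of $b$ & Rate\\ \hline
$\cC$ & $1$\\
$\cH\setminus\cC$ & $\e^{-1/5}$\\
$(\cL\cup\{xy>0,\ B_4\ge0\})\setminus\cS$ & $\e^{-1/4}$\\
$xy>0,\ B_4<0\le B_3$ & $\e^{-1/3}$\\
$B_3<0$ & $\e^{-1/2}$\\ \hline
\end{tabular}
\end{table}

To verify the third row, use Lemma \ref{lg}(i) on $\cL$. For $x,y>0$ and $B_4\ge0$, follow the field $(V_++V_-)/2$ backward from $b$. Along it $|\phi|$ does not increase, $\lambda$ decreases at a rate bounded below, and $B_4$ increases by the formula in the proof of Fact \ref{geo}. So it reaches $\cH$.

In the fourth row, $\cZ_4(b)$ is empty. The mean of $\cZ_3(r)$ is the rotation $v=(y,-x,0)$, which leads from $\cH$ to $b$ within $\{B_3\ge0\}$. In the last row, $\cZ_3(b)$ is empty. The last three rows also hold for any $a\in\cL$, so the orders 2, 3, and 4 each occur on a set of pairs of positive measure.

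For the normal direction $b=(0,0,1)$, integration of \eqref{ds} gives
$$N_\e\sim\frac{\Gamma(1/5)\Gamma(3/5)\,\e^{-1/5}}{4\cdot160^{1/5}\cos(\pi/10)\Gamma(4/5)}\simeq0.559\,\e^{-1/5}.$$

For the radial direction $b=(1,0,0)$, put $m=3x^2-1$. Where $m>0$, the Cauchy--Schwarz inequality and \eqref{g2} give
$$\dot\lambda\le\|w\|+1\le\sqrt{\ddot g}\,\sqrt{1+1/m}.$$
So every 2-route costs at least a quarter of \eqref{int}. The planar clockwise path attains this value. Hence
$$N_\e\sim\frac\pi8\Big(1-\frac1{\sqrt3}\Big)\e^{-1/2}\simeq0.166\,\e^{-1/2},$$
and leaving the orbital plane cannot improve the constant.

\subsection{Discussions}
Theorem \ref{th1} does not use linearity. Under its hypotheses, it covers the exact two-body motion relative to a circular orbit, the circular restricted three-body problem, and flight near a uniformly rotating body. Theorems \ref{th2} and \ref{th3} rely on \eqref{g3}, and are proved only for the CW system and a target-centered shell.

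The lower bounds remain valid under additional limits on fuel or flight time, but the upper bounds assume that there are none. No rate of convergence is claimed. For orders 3 and 4, the leading constant is left open on the exceptional null set, although the exponent is determined there.

\section{Conclusions}
The least number of impulses in a thin shell has been related to paths along which coasting arcs have high-order contact with the surface. For the CW system and a target-centered spherical shell, this determines the growth rate for every pair of end points, and the leading constant for almost every pair. The square-root law of deadband control is one of five regimes. In the other four, a suitable choice of path and timing lowers the exponent itself.

\end{document}
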